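# A Short Proof of the Risk Bound for Multiscale Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the risk theorem of Kolaczyk and Nowak for complexity-penalized piecewise polynomial estimators in natural exponential families. Their penalty and hypotheses are unchanged. The polynomials have order $D$; the unknown function takes values in $[-C,C]$ and lies in $B^\alpha_{p,q}$, with $0<\alpha<D$, $1\le p<\infty$ and $1/p<\alpha+1/2$; and the inverse link is Lipschitz on $[-C,C]$. The main step bounds a maximized likelihood ratio by counting the possible vertices of a polytope. This removes the need to quantize or bound the fitted coefficients, so the proof applies to the estimators as originally defined. We obtain the rates in Bhattacharyya loss, which dominates squared Hellinger loss. When $[-C,C]$ is interior to the parameter space, we also remove the extra logarithm from the bound for the dyadic estimator.

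**Key words:** Besov space, exponential family, oracle inequality, piecewise polynomial, recursive partitioning, sample compression.

## 1 Introduction

A natural way to estimate an inhomogeneous curve from counts or proportions is to divide its domain into intervals, fit a polynomial generalized linear model (GLM) on each, and charge a fixed price per interval. Kolaczyk and Nowak (2005), hereafter KN, studied two such multiscale GLM (MS-GLM) estimators, one using dyadic partitions and the other arbitrary ones. Their main theorem says that both attain the rate $n^{-2\alpha/(2\alpha+1)}$, up to logarithms, for bounded functions in a range of Besov spaces. Our references to KN are to the manuscript of February 2003, where this is Theorem 2.

The argument of KN imports two results: a risk bound for finite sets of candidates (Li and Barron 2000; Kolaczyk and Nowak 2004), and the rate of free-knot approximation in Besov spaces (DeVore 1998). Connecting them takes several further steps. The polynomials are bounded and expanded in Legendre bases, their coefficients are quantized, a Kraft inequality is checked, and the errors from moving knots and rounding coefficients are tracked. The estimator finally analyzed is a bounded, quantized substitute for the one in the theorem.

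Here we work with the original estimator and use neither imported result. The likelihood of one observation is log-concave in the natural parameter, so its upper level sets are intervals. A $k$-dimensional linear model meets a product of such intervals in a polytope. Each vertex of that polytope is determined by $k$ observations, and the others are independent of it. A union bound over vertices therefore controls the likelihood over the whole model. An oracle inequality follows in a few lines, and one thresholding calculation supplies the approximation theory.

The closest precedent for the vertex bound, and the one that suggested it, is due to Chardon *et al.* (2026). They use hyperplane arrangements to bound the expected maximized likelihood ratio in a $k$-dimensional logistic model by $\sum_{j\le k}\binom nj$. Our Lemma 1 is a counterpart for every one-parameter natural exponential family, with the ratio raised to a power below one. Its union bound is of the kind used in sample compression (Floyd and Warmuth 1995). Summing fractional moments of likelihood ratios over models goes back to Barron and Cover (1991); see also Zhang (2006). Passing to a convex combination of estimator and truth is a familiar device (e.g., van de Geer 2000). Our approximation lemma is essentially known, and its proof is a variant of the level-by-level selection of Birgé and Massart (2000). For dyadic tree versions, see Cohen *et al.* (2001) and Akakpo (2012). Besov rates in exponential families have also been proved for different estimators, by variance stabilization (Brown *et al.* 2010) and by $\rho$-estimation (Chen 2022).

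Section 2 fixes the model, estimators and loss, and Section 3 states the result. Section 4 specializes it to three standard families, and Section 5 comments on the method. All proofs are in the appendix.

## 2 Multiscale Generalized Linear Models

### 2.1 *The Model and the Estimators*

Let $y_1,\ldots,y_n$ be independent, with $y_i$ having density $p_{\theta_i}$ from the family

$$p_t(y)=\exp\{(yt-b(t))/\tau\},\qquad t\in\Theta. \tag{1}$$

The factor not involving $t$ has been absorbed into the dominating measure, and $\tau>0$ is known. The interval $\Theta$ is ordinarily the whole natural parameter space, but any subinterval is allowed. The function $b$ is convex and continuous on $\Theta$, and the mean of $y_i$ is $\mu_i=G^{-1}(\theta_i)=b'(\theta_i)$. The parameters are cell averages of an unknown function:

$$\theta_i=n\int_{I_i}f,\qquad I_i=((i-1)/n,\,i/n].$$

For $v\in\Theta^n$, write $p_v$ for the product density and $\ell(v)=\log p_v(y)$.

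Let $\mathcal P$ be a partition of $(0,1]$ into $\#\mathcal P$ intervals, each a union of cells $I_i$. Let $V_{\mathcal P}\subset\mathbb R^n$ be the space of vectors that are polynomials in $i$ of order $D$ (degree less than $D$) on each interval of $\mathcal P$. Then $\dim V_{\mathcal P}\le D\,\#\mathcal P$. Point sampling and average sampling of piecewise polynomials both give this space, since $g\mapsto n\int_{x-1/n}^x g$ is a bijection on polynomials of order $D$.

The estimators maximize

$$\ell(v)-2\lambda\,\#\mathcal P,\qquad \lambda=(1+D/2)\log n, \tag{2}$$

over $\mathcal P$ and $v\in V_{\mathcal P}\cap\Theta^n$. For $\hat\theta_{RP}$, all partitions are admitted. For $\hat\theta_{RDP}$, $n$ is a power of two and only partitions obtained from $(0,1]$ by repeated halving are admitted.

The supremum of (2) is almost surely finite, by Lemma 1 below. It need not be attained, as with Poisson counts that are all zero. We therefore allow $(\hat{\mathcal P},\hat\theta)$ to be any measurable choice that comes within 1 of the supremum. This includes exact maximizers when they exist.

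### 2.2 *The Loss*

KN state their theorem for $R_n=n^{-1}E\,H_n^2(p_\theta,p_{\hat\theta})$, where $H_n^2(p_\theta,p_v)=\int(\sqrt{p_\theta}-\sqrt{p_v})^2$. Since $H_n^2\le2$, this risk is at most $2/n$ for every estimator. The substance of their result is the stronger form given in their Corollary 1, which concerns the Bhattacharyya loss

$$\rho(\theta,v)=-2\log\int\sqrt{p_\theta p_v}=\frac1\tau\sum_{i=1}^n\Big\{b(\theta_i)+b(v_i)-2b\Big(\frac{\theta_i+v_i}{2}\Big)\Big\}. \tag{3}$$

We prove this stronger form. Because $2-2x\le-2\log x$, the loss $\rho$ dominates both $H_n^2$ and the sum of the $n$ marginal squared Hellinger distances.

## 3 Risk Properties of MS-GLM Estimators

Among the equivalent definitions of $B^\alpha_{p,q}([0,1])$, for $0<\alpha<D$ and $p\ge1$, we use the one by interpolation between $L_p$ and the Sobolev space $W_p^D$ (DeVore and Lorentz 1993, Chapter 6). Whatever the value of $q$, it provides a number $M$, at most a constant times the Besov norm of $f$, and functions $h_j\in W^D_p$ such that

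$$\|f-h_j\|_p+2^{-jD}\|h_j^{(D)}\|_p\le M2^{-j\alpha},\qquad j=0,1,\ldots \tag{4}$$

Nothing else about Besov spaces will be needed.

**Theorem 1.** *Let $f\in B^\alpha_{p,q}([0,1])$, where $0<\alpha<D$, $1\le p<\infty$, $1/p<\alpha+1/2$ and $q>0$. Suppose that $|f|\le C$ and that $G^{-1}$ is Lipschitz on $[-C,C]\subset\Theta$. Let $n\ge3$.*

*i. The estimators defined by (2) satisfy*

$$R_n\le\frac1n\,E\rho(\theta,\hat\theta)\le A\Big(\frac{\log^c n}{n}\Big)^{2\alpha/(2\alpha+1)}, \tag{5}$$

*with $c=1$ for $\hat\theta_{RP}$ and $c=2$ for $\hat\theta_{RDP}$. The constant $A$ depends only on $\alpha,p,D,M,\tau$ and the Lipschitz constant.*

*ii. If $[-C,C]$ lies in the interior of $\Theta$, then (5) holds with $c=1$ for $\hat\theta_{RDP}$ too, with $A$ depending also on $C$, $b$ and $\Theta$.*

Part (i) is the theorem of KN in its stronger form. It is uniform over Besov balls. Taking $\Theta$ to be the natural parameter space gives the unconstrained estimators, which need no knowledge of $C$. Taking $\Theta=[-C,C]$ gives the versions with bounded fitted values. Part (ii) is an improvement that KN anticipated, and its proof is not needed for part (i).

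The formula (3) also yields their corollary.

**Corollary 1.** *Under the assumptions of either part of Theorem 1, the rate in that part holds for $n^{-1}\sum_iE[b(\theta_i)+b(\hat\theta_i)-2b\{(\theta_i+\hat\theta_i)/2\}]$. In particular, with $\hat\mu_i=G^{-1}(\hat\theta_i)$, it holds for $n^{-1}\sum_iE(\mu_i-\hat\mu_i)^2$ with Gaussian data and for $n^{-1}\sum_iE(\mu_i^{1/2}-\hat\mu_i^{1/2})^2$ with Poisson data.*

## 4 Applications

KN analyze gamma-ray bursts with a Poisson model and packet losses with a binomial model, using ordinary GLM fits on each interval. In these families, as in the Gaussian one, the natural parameter space is $\mathbb R$ and $b$ is smooth. The Lipschitz and interior conditions are then automatic. For every bounded $f$ in the stated Besov range, both unconstrained estimators therefore have Bhattacharyya risk per observation of order at most $(\log n/n)^{2\alpha/(2\alpha+1)}$. The dyadic estimator, which KN compute with $O(n)$ GLM fits, has the same guaranteed rate as the general one, for which they use $O(n^2)$.

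## 5 Discussion

The proof shows how the price $2\lambda=(D+2)\log n$ of an interval is spent. Choosing the $D$ observations that determine its polynomial costs $D\log n$, and choosing its endpoint costs $\log n$. The remaining $\log n$ leaves room to use a power of the likelihood ratio below one and to extract the loss.

The probabilistic argument rests on independence and on the form (1), and requires no bounds on parameters or variances. Boundedness of $f$ and the Lipschitz condition enter only when one deterministic candidate is compared with $\theta$. The cost of this generality lies in the constants: our oracle inequality has leading factor $2(D+2)$, where the bound for finite candidate sets has factor 1. We have not tried to optimize it.

## 6 Appendix: Proofs

Write $L(v)=\ell(v)-\ell(\theta)$. This is a concave function of $v$, and $K(\theta,v)=-EL(v)$ is the Kullback–Leibler divergence. We first bound $L$ on one linear model, then sum over partitions, and finally construct a good candidate.

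**Lemma 1.** *In model (1), let $\theta\in\Theta^n$ be arbitrary. Let $0<s<1$ and $\kappa=4/(1-s)$. For every $k$-dimensional affine subspace $V\subset\mathbb R^n$ that meets $\Theta^n$,*

$$E\sup_{v\in V\cap\Theta^n}e^{sL(v)}\le\binom nk\kappa^k.$$

**Proof of Lemma 1:** By monotone convergence, it suffices to take the supremum over $V\cap T^n$ for a compact interval $T\subset\Theta$. Put

$$r_i(t)=\{p_t(y_i)/p_{\theta_i}(y_i)\}^s\quad(t\in T),\qquad r_i(t)=0\quad(t\notin T),\qquad r_i^*=\max_t r_i(t).$$

We claim that

$$Er_i(t)\le1\ \text{ for each fixed }t,\qquad Er_i^*\le\kappa/2. \tag{6}$$

The first bound is Jensen's inequality. The second is the classical Chernoff argument. For $x>1$, each event $\{r_i(t)>x\}$ has probability at most $x^{-1/s}$, by Markov's inequality. For $t\in T$ with $t>\theta_i$, these events are upper half-lines in $y_i$. They are nested, so their union obeys the same bound. The same holds for $t<\theta_i$, with lower half-lines. Hence $Er_i^*\le1+2\int_1^\infty x^{-1/s}dx=(1+s)/(1-s)\le\kappa/2$.

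For $a\in(0,\infty)^n$, define

$$T_i=\{t:r_i(t)\ge a_i\},\qquad Q(a)=V\cap(T_1\times\cdots\times T_n).$$

Since $r_i$ is continuous and log-concave on $T$, the set $T_i$ is a compact interval, nonempty exactly when $a_i\le r_i^*$. For every $v\in V\cap T^n$,

$$e^{sL(v)}=\prod_ir_i(v_i)=\int\mathbf 1\{v\in Q(a)\}\,da\le\int\mathbf 1\{Q(a)\ne\emptyset\}\,da. \tag{7}$$

If the polytope $Q(a)$ is nonempty, it has a vertex $w$. The coordinates $w_i$ that are endpoints of their intervals $T_i$ determine $w$ within $V$; otherwise $w$ could be moved in two opposite directions inside $Q(a)$. Among these indices we can therefore choose a set $S$ of size $k$ for which the projection $V\to\mathbb R^S$ is a bijection.

For each set $S$ with this bijection property, and each $\sigma\in\{\text{left},\text{right}\}^S$, let $w^{S,\sigma}$ be the point of $V$ whose $i$th coordinate is the $\sigma_i$ endpoint of $T_i$ for all $i\in S$. It is defined when those $T_i$ are nonempty, and it is a measurable function of $(y_i,a_i)_{i\in S}$ alone. We have shown that

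$$\mathbf 1\{Q(a)\ne\emptyset\}\le\sum_{S,\sigma}\ \prod_{i\in S}\mathbf 1\{a_i\le r_i^*\}\prod_{i\notin S}\mathbf 1\{a_i\le r_i(w_i^{S,\sigma})\},$$

where a term is zero if its first product is zero.

Integrate one term over $a$ and take expectations, treating the variables $(y_i,a_i)$ with $i\notin S$ first. The point $w^{S,\sigma}$ is then fixed, so by independence and (6) each of these indices contributes a factor of at most 1. Each $i\in S$ then contributes $Er_i^*\le\kappa/2$. There are at most $\binom nk2^k$ terms, and (7) completes the proof. ∎

**Theorem 2.** *In model (1), let $\theta\in\Theta^n$ be arbitrary, and let $\hat\theta$ be either estimator defined by (2). For every admitted partition $\mathcal P$ and every $v\in V_{\mathcal P}\cap\Theta^n$,*

$$E\rho(\theta,\hat\theta)\le2(D+2)\{K(\theta,v)+2\lambda\,\#\mathcal P\}+A_D,$$

*where $A_D$ depends only on $D$.*

**Proof of Theorem 2:** Define $s\in(1/2,1)$ by $s^2=(D+1)/(D+2)$, so that $2s^2\lambda=(D+1)\log n$. Let

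$$Z=\max_{\mathcal Q}\Big[\sup\big\{L(u):u\in((1-s)\theta+V_{\mathcal Q})\cap\Theta^n\big\}-2s\lambda\,\#\mathcal Q\Big],$$

with the maximum taken over all partitions. There are $\binom{n-1}{d-1}\le\binom nd$ partitions with $d$ intervals. Lemma 1 gives

$$Ee^{sZ}\le\sum_{d=1}^n\binom nd(\kappa n)^{Dd}\,n^{-(D+1)d}\le(1+\kappa^D/n)^n\le e^{\kappa^D},$$

and so $EZ\le\kappa^D/s$ by Jensen's inequality.

Let $m=(\theta+\hat\theta)/2$. By (1) and (3), $2L(m)=L(\hat\theta)+\rho(\theta,\hat\theta)$. The point $u=(1-s)\theta+s\hat\theta$ equals $(2s-1)\hat\theta+(2-2s)m$, so concavity gives

$$L(u)\ge sL(\hat\theta)+(1-s)\rho(\theta,\hat\theta).$$

Use this $u$, with $\mathcal Q=\hat{\mathcal P}$, in the definition of $Z$. By the definition of the estimator,

$$Z-(1-s)\rho(\theta,\hat\theta)\ \ge\ s\{L(\hat\theta)-2\lambda\,\#\hat{\mathcal P}\}\ \ge\ s\{L(v)-2\lambda\,\#\mathcal P-1\}.$$

We may assume $K(\theta,v)<\infty$. Taking expectations, and noting that $1/(1-s)=(1+s)(D+2)\le2(D+2)$, proves the claim. ∎

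Below, $\lesssim$ hides constants with the dependence allowed in Theorem 1.

**Lemma 2.** *Let $f$ be as in Theorem 1. For each integer $J\ge0$ there is a piecewise polynomial $g$ of order $D$, with $\lesssim2^J$ pieces, such that $|g|\le C$ and $\|f-g\|_2\lesssim2^{-J\alpha}$.*

**Proof of Lemma 2:** If $p>2$, then (4) remains true with $p=2$, so assume $p\le2$. Put $\eta=p(\alpha+1/2)-1>0$.

On each dyadic interval $I$ of length $2^{-j}$, let $f_j$ be the order-$D$ Taylor polynomial of $h_j$ at the left endpoint. The integral remainder gives $\|h_j-f_j\|_{L_p(I)}\le2^{-jD}\|h_j^{(D)}\|_{L_p(I)}$. Hence $\|f-f_j\|_p\le M2^{-j\alpha}$ by (4). With $\Delta_k=f_{J+k}-f_{J+k-1}$, it follows that

$$f=f_J+\sum_{k\ge1}\Delta_k\ \text{ in }L_p,\qquad\|\Delta_k\|_p^p\lesssim2^{-(J+k)\alpha p}.$$

Set $t_k=2^{k/2-J\alpha}$. Let $U_k$ be the union of those dyadic intervals of length $2^{-J-k}$ on which $\sup|\Delta_k|>t_k$, and let $N_k$ be their number. By equivalence of norms on polynomials of order $D$, each contributes $\gtrsim2^{-J-k}t_k^p$ to $\|\Delta_k\|_p^p$. Therefore

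$$N_k\lesssim2^{J+k}t_k^{-p}\|\Delta_k\|_p^p\lesssim2^{J-k\eta},\qquad\int_{U_k^c}\Delta_k^2\le t_k^{2-p}\|\Delta_k\|_p^p\lesssim2^{-2J\alpha-k\eta}. \tag{8}$$

Let $g_0=f_J+\sum_k\Delta_k\mathbf 1_{U_k}$. By the first bound in (8), the sum is finite and $g_0$ has at most $2^J+2\sum_kN_k\lesssim2^J$ pieces. By the second,

$$\|f-g_0\|_2\le\sum_k\|\Delta_k\mathbf 1_{U_k^c}\|_2\lesssim2^{-J\alpha}.$$

Finally, let $g=\max\{-C,\min(g_0,C)\}$. This does not increase the error, because $|f|\le C$. It multiplies the number of pieces by at most $2D-1$, because a nonconstant polynomial of order $D$ takes each of the values $\pm C$ at most $D-1$ times. ∎

**Proof of Theorem 1(i):** Take $g$ from Lemma 2 and let $v_i=n\int_{I_i}g\in[-C,C]$. The Lipschitz condition on $b'$, followed by Jensen's inequality on each cell, gives

$$K(\theta,v)=\frac1\tau\sum_i\{b(v_i)-b(\theta_i)-b'(\theta_i)(v_i-\theta_i)\}\lesssim\sum_i(v_i-\theta_i)^2\le n\|f-g\|_2^2\lesssim n2^{-2J\alpha}. \tag{9}$$

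We have $v\in V_{\mathcal P}$ whenever each interval of $\mathcal P$ is either a single cell or has no breakpoint of $g$ in its interior. For $\hat\theta_{RP}$, isolate the cell containing each breakpoint, which takes at most two cuts per breakpoint. For $\hat\theta_{RDP}$, isolate that cell by repeated halving, which takes at most $\log_2n$ cuts per breakpoint. In either case $\lambda\,\#\mathcal P\lesssim2^J\log^cn$, and Theorem 2 yields

$$\frac1nE\rho(\theta,\hat\theta)\lesssim2^{-2J\alpha}+2^J\,\frac{\log^cn}{n}. \tag{10}$$

Since $n\ge\log^cn$, we can choose $J\ge0$ with $2^J\le(n/\log^cn)^{1/(2\alpha+1)}<2^{J+1}$. This gives the second inequality in (5). The first was noted in Section 2.2. ∎

**Proof of Theorem 1(ii):** Only the last step of Lemma 2 has to change. Choose $C'>C$ with $[-C',C']$ in the interior of $\Theta$. On this interval $b$ is smooth, so $b'$ is Lipschitz.

Each of the $N_k$ intervals forming $U_k$ is reached from an interval of length $2^{-J}$ by $k$ halvings. By (8), $g_0$ is therefore piecewise polynomial on a recursive dyadic partition $\mathcal Q$ with at most $2^J+\sum_kkN_k\lesssim2^J$ intervals, some possibly shorter than $1/n$.

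Define $g$ to be zero on each $I\in\mathcal Q$ with $\sup_I|g_0|>C'$, and to equal $g_0$ elsewhere. On an altered interval,

$$\int_I(f-g_0)^2\ge\int_I(|g_0|-C)_+^2\ge\gamma|I|,\qquad\text{whereas}\qquad\int_I(f-g)^2\le C^2|I|.$$

Here $\gamma$ is the minimum of $\int_0^1(|h|-C)_+^2$ over polynomials $h$ of order $D$ with $\max_{[0,1]}|h|=C'$. It is positive by compactness, and scaling $h$ up only increases the integral. Thus $|g|\le C'$ and $\|f-g\|_2\lesssim\|f-g_0\|_2$, so (9) holds for the cell averages $v$ of $g$.

Obtain $\mathcal P$ from $\mathcal Q$ by omitting all halvings of intervals of length at most $1/n$. Then $v\in V_{\mathcal P}$ and $\#\mathcal P\lesssim2^J$. Hence (10) holds with $c=1$, and we choose $J$ as before. ∎

**Proof of Corollary 1:** The first assertion is (5) combined with (3). The $i$th summand in (3) equals $(\mu_i-\hat\mu_i)^2/4$ when $b(t)=t^2/2$, and $(\mu_i^{1/2}-\hat\mu_i^{1/2})^2$ when $b(t)=e^t$. ∎
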